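\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Nearly optimal Newton-type methods for finding a singularity of a strongly monotone vector field on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to logarithmic factors, how many evaluations are needed to approach the singularity of a strongly monotone vector field when the Kantorovich condition fails. Let $X$ be a $C^2$ vector field on a complete Riemannian manifold. Suppose that $X$ is $\mu$-strongly monotone and $\|\nabla^2X\|\le L$ on a ball around $p_0$ of radius larger than $3\|X(p_0)\|/\mu$, and put $h=L\|X(p_0)\|/\mu^2$. A randomized method reaches the region of quadratic convergence after $O(\sqrt h)$ expected evaluations of $X$ and $\nabla X$. The constant is independent of the curvature, the injectivity radius, the dimension and the size of $\nabla X$. The auxiliary problems of this method are not explicit, but on locally symmetric spaces an explicit deterministic method attains the same order. Conversely, on the hyperbolic plane every method using local information needs order $\sqrt h/\log h$ evaluations to halve the residual in the worst case, even for gradient fields. For locally Lipschitz strongly monotone fields on Hadamard manifolds with linearization error of order $1+\nu$, $0\le\nu\le1$, we show that the optimal exponent for halving the residual is $1/(1+\nu)$.
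\end{abstract}

\section{Introduction}\label{sec:intro}
The behavior of the Newton method near a singularity of a vector field is well understood. Kantorovich's theorem was carried over to Riemannian manifolds in \cite{FS}, and Smale's theory in \cite{DPM}. De Oliveira and Ferreira \cite{OF} used the Clarke generalized covariant derivative to treat locally Lipschitz fields whose linearization error has order $1+\nu$, with $0\le\nu\le1$. All these results require the nonlinearity of the field to be small compared with its regularity at the starting point. The geometry also enters: the local theorem of \cite{OF} involves a constant $K_p$ measuring the spreading of geodesics, and the semi-local theorem requires a totally normal neighborhood. Globalized versions of the method are proposed there as a subject for further work.

Our aim is to find the cost of locating a singularity when the smallness condition fails, and to find how much of this cost is due to the geometry. We consider fields that are $\mu$-strongly monotone on a sufficiently large ball around $p_0$. If $\|\nabla^2X\|\le L$ on that ball, the relevant parameter is the Kantorovich number $h=L\|X(p_0)\|/\mu^2$, and the Newton method converges quadratically when $h\le1$. We prove that, on every complete manifold, a randomized method reaches this regime after at most $1600\sqrt h+1$ expected evaluations of $X$ and $\nabla X$. This bound counts evaluations only, since the method solves auxiliary problems that are not explicit. On locally symmetric spaces, we obtain the same order by alternating a forward step with a Levenberg--Marquardt step. On Hadamard manifolds, we treat the strongly monotone fields in the class of \cite{OF}, including the nonsmooth case $\nu=0$, and obtain the exponent $1/(1+\nu)$. A family of gradient fields on the hyperbolic plane shows that all these exponents are optimal, even for randomized methods with access to derivatives of every order.

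The classical globalization is the damped Newton method, studied on manifolds in \cite{BFFY}. Its standard bound is $O(h)$ steps, see \cite{PT} for the Euclidean case. In Euclidean space, restarting the Newton proximal extragradient method \cite{MS12} gives order $h^{2/3}$ up to logarithmic factors; see \cite{ZW} for recent progress. For gradient fields, cubic regularization \cite{NP} has exponent $1/2$, and acceleration lowers it to $2/7$, see \cite{ASS,MS13}. Our lower bound shows that this acceleration is impossible on the hyperbolic plane. It builds on the discovery of Hamilton and Moitra \cite{HM} and of Criscitiello and Boumal \cite{CB} that negative curvature obstructs first-order acceleration. For fields without a potential, the Riemannian complexity theory has mainly concerned first-order methods. The extragradient bounds of \cite{Hu,JLV} depend on the curvature. Cai et al.\ \cite{Cai} obtained a curvature-independent rate for the forward method by following the residual along geodesics, and Roux et al.\ \cite{RMP} reduced the dependence to a logarithm for min-max problems on Hadamard manifolds. We are not aware of an earlier bound of order $\sqrt h$ for monotone fields on general manifolds, or of a matching lower bound.

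The upper bound on arbitrary manifolds rests on two facts. First, by the Ricci identity, a bound on $\nabla^2X$ bounds the curvature whenever one of its arguments is $X$. Surfaces swept out by integral curves are therefore nearly flat for parallel transport, however large the other curvatures are. Second, if the residual cannot be reduced much near an integral curve, then the development of that curve is nearly straight. Together, these facts provide a single point at which one more evaluation is enough to make progress in expectation.

The remainder of the paper is arranged as follows. Section~\ref{sec:not} fixes the notation. Section~\ref{sec:curves} contains the geometric estimates on integral curves. Section~\ref{sec:methods} describes the methods and proves their complexity bounds. Section~\ref{sec:ex} constructs the examples that give the lower bound, and Section~\ref{sec:conc} lists the remaining questions.

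\section{Notation and Auxiliary Results}\label{sec:not}
In this section, we collect the definitions and elementary facts used below. For background in Riemannian geometry, see \cite{Sakai}.

Throughout, $M$ is a connected, complete, finite-dimensional Riemannian manifold with distance $d$, Levi-Civita connection $\nabla$ and curvature $R(u,v)=\nabla_u\nabla_v-\nabla_v\nabla_u-\nabla_{[u,v]}$. Open and closed balls are written $B_r(p)$ and $B_r[p]$. For $v\in T_pM$, we denote by $P_v$ the parallel transport along $t\mapsto\exp_p(tv)$, $0\le t\le1$, whether or not this geodesic is minimal. Covariant derivatives along curves are written $D_t$ and $D_s$. For a vector field $X$, we put $\nabla X\,v=\nabla_vX$ and $\nabla^2X(u,v)=(\nabla_u\nabla X)v$. Norms of linear and bilinear maps are operator norms.

A locally Lipschitz field $X$ is differentiable almost everywhere. Its \emph{Clarke generalized covariant derivative} $\partial X(p)$ is the convex hull of the limits of $\nabla X(p_i)$, transported to $p$, as points of differentiability $p_i$ tend to $p$. This set is nonempty, see \cite{OF}.

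\begin{definition}
A locally Lipschitz field $X$ is $\mu$-strongly monotone on an open set $\Omega$, where $\mu>0$, if
\begin{equation}\label{eq:mon}
\langle P_v^{-1}X(\exp_pv)-X(p),v\rangle\ge\mu\|v\|^2
\end{equation}
whenever $\exp_p(tv)\in\Omega$ for all $t\in[0,1]$.
\end{definition}

Differentiating \eqref{eq:mon} and passing to limits gives $\langle Vv,v\rangle\ge\mu\|v\|^2$ for every $V\in\partial X(p)$. Hence $X$ is regular in the sense of \cite{OF}, and $\|V^{-1}\|\le1/\mu$.

\begin{lemma}\label{le:taylor}
Let $Y$ be a $C^2$ field with $\|\nabla^2Y\|\le L$ on $\Omega$. If $\exp_p(tv)\in\Omega$ for all $t\in[0,1]$, then
\begin{align}
\|P_v^{-1}\nabla Y(\exp_pv)P_v-\nabla Y(p)\|&\le L\|v\|,\label{eq:t1}\\
\|P_v^{-1}Y(\exp_pv)-Y(p)-\nabla Y(p)v\|&\le \tfrac L2\|v\|^2.\label{eq:t2}
\end{align}
Moreover, at every point of $\Omega$ and for all tangent vectors $u,v$,
\begin{equation}\label{eq:ricci}
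\|R(u,v)Y\|\le2L\|u\|\|v\|,\qquad \|R(Y,u)v\|\le2L\|u\|\|v\|.
\end{equation}
\end{lemma}
\begin{proof}
The first two bounds follow by integration in a parallel frame. The Ricci identity $R(u,v)Y=\nabla^2Y(u,v)-\nabla^2Y(v,u)$ gives the third. The symmetry $\langle R(Y,u)v,w\rangle=\langle R(v,w)Y,u\rangle$ gives the fourth.
\end{proof}

We also use a standard consequence of Brouwer's theorem: a continuous vector field on a diffeomorphic copy of a closed Euclidean ball has a zero if it points strictly outward on the boundary.

\section{Analysis of Integral Curves}\label{sec:curves}
The goal of this section is to study simultaneously all the fields that are consistent with one evaluation. We work in normalized units and put $\eta=10^{-4}$. Fix $p\in M$, a unit vector $b\in T_pM$, a linear operator $A_0$ on $T_pM$ and a number $0<m\le1/2$. Let $\mathcal C$ be the set of $C^2$ fields $Y$ on $B_4(p)$ such that
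\begin{equation}\label{eq:class}
Y(p)=b,\qquad \nabla Y(p)=A_0,\qquad \|\nabla^2Y\|\le\eta,\qquad \langle\nabla_vY,v\rangle\le-m\|v\|^2,
\end{equation}
where the two inequalities hold everywhere on $B_4(p)$. The set $\mathcal C$ is convex. We suppose that it is nonempty and call its elements \emph{models}. No bound on $\|A_0\|$ is assumed.

Let $U$ be a field along an integral curve of a model $Y$. The last condition in \eqref{eq:class} gives
\begin{equation}\label{eq:ode}
D_tU=\nabla Y\,U+f\quad\Longrightarrow\quad\|U(t)\|\le\|U(0)\|+\int_0^t\|f\|.
\end{equation}
In particular, the flow of $Y$ does not increase the lengths of curves. Also, $\|Y\|$ decays at least like $e^{-mt}$ along the flow. Thus the integral curve $\gamma_Y$ starting at $p$ is defined on $[0,1]$ and stays in $B_1[p]$.

Let $T(t)$ and $A(t)$ be the values of $Y$ and $\nabla Y$ at $\gamma_Y(t)$, transported back to $T_pM$ along $\gamma_Y$. Then
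\begin{equation}\label{eq:TA}
T'=AT,\qquad \|T(t)\|\le e^{-mt},\qquad\|A'\|\le\eta.
\end{equation}

\begin{definition}\label{def:gain}
The development of $\gamma_Y$ is $\xi_Y(t)=\int_0^tT(s)\,ds$. The gain of $Y$ is
\[
G(Y)=1-\min\left\{\|T(t)+A(t)y\|^2+\|y\|^2:\ t\in[0,1],\ y\in T_pM\right\}.
\]
\end{definition}

The curve $\xi_Y$ is the classical Cartan development. The choice $t=1$, $y=0$ shows that
\begin{equation}\label{eq:Gm}
1\ge G(Y)\ge1-\|T(1)\|^2\ge1-e^{-2m}\ge m.
\end{equation}
We first check that the gain is attained near the end of the integral curve.

\begin{lemma}\label{le:gain}
For each model $Y$ there is $x\in B_2[p]$ with $\|Y(x)\|^2\le1-G(Y)$ and $d(x,\gamma_Y(1))\le\sqrt{G(Y)}$.
\end{lemma}
\begin{proof}
Write $G=G(Y)$, and let $(t,y)$ attain the minimum in Definition~\ref{def:gain}. Abbreviate $T=T(t)$ and $A=A(t)$. The optimality condition $A^*(T+Ay)=-y$ gives
\[
\|T\|^2=(1-G)+\|y\|^2+\|Ay\|^2,
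\]
so $\|y\|^2\le G\le1$. Regard $y$ as a vector at $\gamma_Y(t)$, and put $x'=\exp_{\gamma_Y(t)}y$. By \eqref{eq:t2},
\[
\|Y(x')\|^2\le\left(\|T+Ay\|+\tfrac\eta2\|y\|^2\right)^2\le\|T+Ay\|^2+\|y\|^2=1-G.
\]
Move the geodesic from $\gamma_Y(t)$ to $x'$ by the flow of $Y$ for the time $1-t$. Its length remains at most $\sqrt G$, and one of its ends follows $\gamma_Y$. Hence it stays in $B_2[p]$, and the flow is defined for the whole time. The image $x$ of $x'$ has the required properties.
\end{proof}

The next lemma says that a small gain forces the development to be close to a straight line. This line is the same for all models.

\begin{lemma}\label{le:straight}
Let $w=(I-A_0)^{-1}b$. Every model satisfies $\|\xi_Y(t)-tw\|\le5\,G(Y)^{1/4}$ for $t\in[0,1]$.
\end{lemma}
\begin{proof}
Write $G=G(Y)$. At every time, for all $y\in T_pM$ and $\lambda\in\mathbb R$, we have
\[
\|T+\lambda Ay\|^2+\lambda^2\|y\|^2\ge1-G\ge\|T\|^2-G.
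\]
Taking the discriminant in $\lambda$ yields
\begin{equation}\label{eq:disc}
|\langle T,Ay\rangle|\le\sqrt G\,\left(\|Ay\|^2+\|y\|^2\right)^{1/2}.
\end{equation}
Since $\langle A_0v,v\rangle\le0$ for all $v$, the vector $w$ is well defined, and $b=w-A_0w$ implies $\|w\|^2+\|A_0w\|^2\le1$. Applying \eqref{eq:disc} at $t=0$, we obtain
\begin{equation}\label{eq:bw}
\|b-w\|^2\le\|b-w\|^2-\langle w,A_0w\rangle=-\langle b,A_0w\rangle\le\sqrt G.
\end{equation}

Now put $y(t)=\int_t^1(T(s)-w)\,ds$, so that $\|y(t)\|\le2$. By \eqref{eq:TA},
\[
A(t)y(t)=T(1)-T(t)-(1-t)A_0w+\int_t^1\big(A(t)-A(s)\big)T(s)\,ds-(1-t)\big(A(t)-A_0\big)w.
\]
Therefore $\|A(t)y(t)\|\le3+\eta\le4$, regardless of the size of $A_0$.

The symmetric bilinear form $Q_t(u,v)=-\frac12(\langle A(t)u,v\rangle+\langle u,A(t)v\rangle)$ is positive semidefinite. We have $Q_t(y,y)\le8$, and \eqref{eq:Gm} gives
\[
\int_0^1Q_t(T,T)\,dt=\tfrac12\left(1-\|T(1)\|^2\right)\le G/2.
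\]
Since $\langle T',y\rangle=-2Q_t(T,y)-\langle T,Ay\rangle$, the Cauchy--Schwarz inequality and \eqref{eq:disc} imply
\[
\int_0^1\langle T',y\rangle\,dt\le4\sqrt G+\sqrt{20G}\le9\sqrt G.
\]
Let $S=\int_0^1\|T-w\|^2dt$. Integration by parts shows that the last integral equals $S-\langle b-w,y(0)\rangle$. Using $\|y(0)\|\le\sqrt S$ and \eqref{eq:bw}, we get $S\le\frac12S+\frac12\sqrt G+9\sqrt G$. Thus $S\le19\sqrt G$. As $\|\xi_Y(t)-tw\|\le\sqrt S$, the lemma follows.
\end{proof}

On a manifold with large curvature, curves with nearby developments can end far apart. We now show that this does not happen for integral curves of models. This estimate takes the place of the constant $K_p$.

\begin{lemma}\label{le:two}
Any two models $Y_0,Y_1$ satisfy
\[
d(\gamma_{Y_0}(1),\gamma_{Y_1}(1))\le2\max_{0\le t\le1}\|\xi_{Y_1}(t)-\xi_{Y_0}(t)\|.
\]
\end{lemma}
\begin{proof}
Put $W=Y_1-Y_0$ and $Y_s=Y_0+sW\in\mathcal C$ for $s\in[0,1]$. Both $W$ and $\nabla W$ vanish at $p$, so Lemma~\ref{le:taylor} gives $\|W\|\le\eta$ and $\|\nabla W\|\le2\eta$ on $B_1[p]$. Consider
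\[
\Gamma(s,t)=\gamma_{Y_s}(t),\qquad H=\partial_t\Gamma=Y_s(\Gamma),\qquad J=\partial_s\Gamma,\qquad\rho=\max_{[0,1]^2}\|J\|.
\]
Both $\Gamma$ and $\partial_t\Gamma$ are $C^2$, which justifies the exchanges of derivatives below. From $D_tJ=D_sH=\nabla Y_s\,J+W$, $J(s,0)=0$ and \eqref{eq:ode}, we get $\rho\le\eta\le1$. Since $H$ is a value of the model $Y_s$, inequality \eqref{eq:ricci} gives
\begin{equation}\label{eq:flat}
\|R(H,J)\|\le2\eta\rho.
\end{equation}
The field $K=D_sJ$ vanishes at $t=0$ and satisfies
\[
D_tK=\nabla Y_s\,K+\nabla^2Y_s(J,J)+2\nabla W\,J+R(H,J)J.
\]
Hence \eqref{eq:ode} yields $\|K\|\le\eta\rho^2+4\eta\rho+2\eta\rho^2\le7\eta\rho$.

Let $E(s,t):T_pM\to T_{\Gamma(s,t)}M$ be the parallel transport along $\Gamma(s,\cdot)$. For fixed $e\in T_pM$, the field $D_s(Ee)$ vanishes at $t=0$, and $D_tD_s(Ee)=R(H,J)Ee$. By \eqref{eq:flat}, we have $\|D_s(Ee)\|\le2\eta\rho\|e\|$. Consequently, the functions $\widetilde J=E^{-1}J$ and $\widetilde H=E^{-1}H$ satisfy
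\[
\|\partial_s\widetilde J\|\le7\eta\rho+2\eta\rho^2\le9\eta\rho,\qquad\|\partial_s\widetilde H-\partial_t\widetilde J\|\le2\eta\rho.
\]
Integrating the second inequality over $[0,1]\times[0,t]$ gives
\[
\left\|\xi_{Y_1}(t)-\xi_{Y_0}(t)-\int_0^1\widetilde J(s,t)\,ds\right\|\le2\eta\rho.
\]
By the first inequality, each $\widetilde J(s,t)$ lies within $9\eta\rho$ of its average in $s$. Therefore $\rho\le\max_t\|\xi_{Y_1}(t)-\xi_{Y_0}(t)\|+11\eta\rho$. Since $11\eta\le1/2$ and the curve $\Gamma(\cdot,1)$ has length at most $\rho$, the proof is complete.
\end{proof}

We can now prove the main result of this section. Its last step is the separation argument behind the minimax principle of von Neumann and Yao \cite{Yao}.

\begin{proposition}\label{pr:main}
Choose a model $Y_*$ with $G(Y_*)\le2\inf_{\mathcal C}G$, and put $q=\gamma_{Y_*}(1)$. Let $\mathcal C'$ be the set of models having a prescribed value and covariant derivative at $q$, and suppose that it is nonempty. Then there is a finitely supported probability measure $\pi$ on $B_2[p]$ such that
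\[
\int\|Y(x)\|^2\,d\pi(x)\le1-\frac m2,\qquad\forall\,Y\in\mathcal C'.
\]
\end{proposition}
\begin{proof}
The model $Y_*$ exists by \eqref{eq:Gm}. Let $Y$ be any model, put $G=G(Y)$, and take $x$ from Lemma~\ref{le:gain}. Lemmas~\ref{le:straight} and~\ref{le:two} give
\[
d(x,q)\le\sqrt G+10\left(G^{1/4}+(2G)^{1/4}\right)\le23\,G^{1/4}.
\]
Since $23^4\eta^2\le1/4$, it follows that
\begin{equation}\label{eq:center}
\|Y(x)\|^2+\eta^2d(x,q)^4\le1-\tfrac34G\le1-\tfrac34m.
\end{equation}

Apply this to a convex combination $Y=\sum_i\lambda_iY_i$ of elements of $\mathcal C'$. A minimal geodesic from $q\in B_1[p]$ to $x\in B_2[p]$ stays in $B_3[p]$. The field $Y_i-Y$ and its covariant derivative vanish at $q$, so \eqref{eq:t2} gives $\|Y_i(x)-Y(x)\|\le\eta\,d(x,q)^2$. By \eqref{eq:center},
\begin{equation}\label{eq:var}
\sum_i\lambda_i\|Y_i(x)\|^2=\|Y(x)\|^2+\sum_i\lambda_i\|Y_i(x)-Y(x)\|^2\le1-\tfrac34m.
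\end{equation}

All models satisfy $\|\nabla Y\|\le\|A_0\|+4\eta$, so the functions $\|Y\|^2$ are equicontinuous on $B_2[p]$. Choose a finite set $F\subset B_2[p]$ such that each $x\in B_2[p]$ can be replaced by a point of $F$ while changing all these functions by at most $m/4$. By \eqref{eq:var}, the convex hull of the vectors $(\|Y(x)\|^2)_{x\in F}$, $Y\in\mathcal C'$, is disjoint from the open convex set
\[
\{u\in\mathbb R^F:\ u_x>1-m/2\ \text{for all }x\in F\}.
\]
Take a nonzero linear functional that separates the two sets and is bounded below on the second. Its coefficients are nonnegative. After normalization they define the required measure $\pi$.
\end{proof}

\section{The Newton-type Methods}\label{sec:methods}
In this section, we present three methods for the problem
\[
\text{find}\quad p\in M\quad\text{such that}\quad X(p)=0.
\]
An \emph{evaluation} at $p$ returns $X(p)$ and one element of $\partial X(p)$. The manifold and the constants below are known to the method, and computations that involve no new evaluation are not counted.

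Fix $p_0$ with $X(p_0)\ne0$, and constants $\mu,L>0$. We always assume the first of the following conditions, together with one of the other two.
\begin{itemize}
\item[{\bf H1.}] $X$ is $\mu$-strongly monotone on $B_\delta(p_0)$, where $\delta>3r_0$ and $r_0=\|X(p_0)\|/\mu$.
\item[{\bf H2.}] $X$ is $C^2$ and $\|\nabla^2X\|\le L$ on $B_\delta(p_0)$.
\item[{\bf H3.}] $M$ is a Hadamard manifold, $0\le\nu\le1$, and for all $p,q\in B_\delta(p_0)$ and $V\in\partial X(p)$,
\[
\left\|X(q)-P_{pq}\left[X(p)+V\exp_p^{-1}q\right]\right\|\le L\,d(p,q)^{1+\nu}.
\]
\end{itemize}
Here $P_{pq}$ is the parallel transport along the geodesic from $p$ to $q$. The inequality in {\bf H3} is the linearization condition that defines the class studied in \cite{OF}. We define the \emph{Kantorovich numbers}
\[
h_\nu(p)=\frac{L\|X(p)\|^\nu}{\mu^{1+\nu}},\qquad h(p)=h_1(p).
\]

The following lemma will keep all the iterates inside $B_\delta(p_0)$.

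\begin{lemma}\label{le:sing}
Under {\bf H1}, the field $X$ has exactly one singularity $p_*$ in $B_\delta(p_0)$. Moreover, $d(p_0,p_*)\le r_0$, and $\mu\,d(p,p_*)\le\|X(p)\|$ for all $p\in B_{2r_0}[p_*]$.
\end{lemma}
\begin{proof}
Suppose that $X(p)\ne0$, and put $v=-tX(p)$. As in \cite{Cai}, inequality \eqref{eq:mon} and local Lipschitz continuity give $\|X(\exp_pv)\|^2\le(1-2\mu t)\|X(p)\|^2+O(t^2)$ as $t\downarrow0$. Thus
\[
\|X(\exp_pv)\|\le\|X(p)\|-\mu\|v\|+O(t^2).
\]
A minimizer $p_*$ of $\|X\|+\frac23\mu\,d(\cdot,p_0)$ on $B_{2r_0}[p_0]$ lies within $3r_0/2$ of $p_0$, so the last inequality forces $X(p_*)=0$. Applying \eqref{eq:mon} along minimal geodesics from $p_0$ shows that every singularity in $B_\delta(p_0)$ lies in $B_{r_0}[p_0]$. Applying it along minimal geodesics from $p_*$, inside $B_{2r_0}[p_*]\subset B_\delta(p_0)$, gives the error bound and hence uniqueness.
\end{proof}

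Call a point $p$ \emph{admissible} if $p\in B_{r_0}[p_*]$ and $\|X(p)\|\le\|X(p_0)\|$. The point $p_0$ is admissible. If $p$ is admissible and $a=\|X(p)\|$, then $B_{a/\mu}[p]\subset B_{2r_0}[p_*]\subset B_\delta(p_0)$. By Lemma~\ref{le:sing}, every $x\in B_{a/\mu}[p]$ with $\|X(x)\|\le a$ is again admissible.

Under {\bf H2}, we use the following \emph{normalization at $p$ with parameter $\eta>0$}. Let $p$ be admissible with $a=\|X(p)\|>0$. Put $\tau=\sqrt{\eta/(La)}$ and $Z=-\tau X$, and divide all lengths by $\tau a$. This changes neither the connection nor the exponential map. In the new units,
\begin{equation}\label{eq:norm}
\|Z(p)\|=1,\qquad\|\nabla^2Z\|\le\eta,\qquad\langle\nabla_vZ,v\rangle\le-m\|v\|^2,\qquad m=\sqrt{\eta/h(p)},
\end{equation}
and the ball $B_{a/\mu}[p]$ becomes $B_{1/m}[p]$.

\subsection{Complexity on Arbitrary Complete Manifolds}
If $h(p)>1$ and $\eta=10^{-4}$, then $m<1/100$. Hence $Z$ belongs to the set $\mathcal C$ of Section~\ref{sec:curves} with $b=Z(p)$ and $A_0=\nabla Z(p)$. This set is determined by the evaluation at $p$, which leads to the following method.

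\medskip\hrule
\begin{algorithm}\label{alg:1}
{\bf Randomized Newton method}
\begin{description}
\item[Step 0.] Evaluate at $p_0$, and set $k=0$.
\item[Step 1.] If $X(p_k)=0$, stop. If $h(p_k)\le1$, set $p_{k+1}=\exp_{p_k}\big(-\nabla X(p_k)^{-1}X(p_k)\big)$, evaluate there, and go to Step 4.
\item[Step 2.] Normalize at $p_k$ with $\eta=10^{-4}$, and evaluate at the point $q$ of Proposition~\ref{pr:main}.
\item[Step 3.] Take the measure $\pi$ of Proposition~\ref{pr:main} for the data $Z(q)$, $\nabla Z(q)$. Draw $x$ from $\pi$ and evaluate there. Set $p_{k+1}=x$ if $\|X(x)\|\le\|X(p_k)\|$, and $p_{k+1}=p_k$ otherwise.
\item[Step 4.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}
\hrule\medskip

\begin{theorem}\label{th:main}
Let $M$ be any complete Riemannian manifold, and assume {\bf H1} and {\bf H2}. Then Algorithm~\ref{alg:1} is well defined, and the first index $N$ with $h(p_N)\le1$ satisfies
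\[
\mathbb E\,N\le800\sqrt{h(p_0)}.
\]
From then on, until the method stops,
\begin{equation}\label{eq:quad}
\mu\,d(p_{N+j},p_*)\le\|X(p_{N+j})\|\le2^{\,1-2^j}\|X(p_0)\|,\qquad j=0,1,\ldots.
\end{equation}
In particular, for $0<\epsilon<1$, the expected number of evaluations needed to obtain $\|X(p_k)\|\le\epsilon\|X(p_0)\|$ is at most
\[
1+1600\sqrt{h(p_0)}+\left\lceil\log_2\big(1+\log_2(1/\epsilon)\big)\right\rceil.
\]
\end{theorem}
\begin{proof}
Fix a rule for the choices of $Y_*$ and $\pi$. Each $\pi$ has finite support, so each iterate takes finitely many values.

Suppose that $p_k$ is admissible and $h(p_k)>1$. The points used in Steps 2 and 3 lie in the normalized ball $B_2[p_k]\subset B_{1/m}[p_k]$, so $p_{k+1}$ is admissible. Since $Z\in\mathcal C'$, Proposition~\ref{pr:main} gives
\[
\mathbb E_k\|X(p_{k+1})\|^2\le(1-m/2)\|X(p_k)\|^2,\qquad m=\frac1{100\sqrt{h(p_k)}},
\]
where $\mathbb E_k$ is the expectation given the past. By Jensen's inequality,
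\[
\mathbb E_k\sqrt{h(p_{k+1})}\le(1-m/2)^{1/4}\sqrt{h(p_k)}\le\sqrt{h(p_k)}-\frac1{800}.
\]
Summing these inequalities yields $\mathbb E\min\{k,N\}\le800\sqrt{h(p_0)}$ for every $k$, which proves the first claim.

Suppose now that $p_k$ is admissible and $h(p_k)\le1$. The Newton step has length at most $\|X(p_k)\|/\mu$, and \eqref{eq:t2} gives $\|X(p_{k+1})\|\le\frac12h(p_k)\|X(p_k)\|$. Hence $p_{k+1}$ is admissible and $h(p_{k+1})\le\frac12h(p_k)^2$. Induction and Lemma~\ref{le:sing} give \eqref{eq:quad}. Finally, each iteration uses two evaluations before the index $N$, and one afterwards.
\end{proof}

\begin{remark}
The hypotheses are imposed only on a ball because their global version can be empty. On a hyperbolic space of curvature $-1$, inequality \eqref{eq:ricci} gives $\|X\|\le2L$, whereas a globally strongly monotone field is unbounded.
\end{remark}

\subsection{An Explicit Method on Locally Symmetric Spaces}
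We now suppose that $\nabla R=0$. This covers Euclidean spaces, spheres, hyperbolic spaces, Grassmann manifolds, compact Lie groups with bi-invariant metrics, positive definite matrices with the affine-invariant metric, and their products. In this case the auxiliary problems reduce to one linear system.

\medskip\hrule
\begin{algorithm}\label{alg:2}
{\bf Explicit Newton method.} Replace Steps 2 and 3 of Algorithm~\ref{alg:1} by the following steps, where $a=\|X(p_k)\|$.
\begin{description}
\item[Step 2.] Evaluate at $q=\exp_{p_k}\big(-X(p_k)/(4\sqrt{La})\big)$, and put $V=\nabla X(q)$.
\item[Step 3.] Evaluate at $p_{k+1}=\exp_q\big(-(V^*V+2La\,I)^{-1}V^*X(q)\big)$.
\end{description}
\end{algorithm}
\hrule\medskip

Step 2 is the prediction step of the extragradient method \cite{Kor}, and St 3 is a Levenberg--Marquardt step at the predicted point.

\begin{theorem}\label{th:sym}
Let $M$ be complete and locally symmetric, and assume {\bf H1} and {\bf H2}. Then Algorithm~\ref{alg:2} is well defined, the first index $N$ with $h(p_N)\le1$ satisfies $N\le16\sqrt{h(p_0)}$, and \eqref{eq:quad} holds.
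\end{theorem}
\begin{proof}
Let $p=p_k$ be admissible with $h(p)>1$. Normalize at $p$ with $\eta=1/16$, so that $m<1/4$. Put $b=Z(p)$, so that $q=\exp_pb$, and define $F(w)=P_w^{-1}Z(\exp_pw)$ for $\|w\|\le1$. Strong monotonicity gives $\langle F(w)-b,w\rangle\le-m\|w\|^2$. Hence $w-F(w)$ points outward on the unit sphere, and some $w$ in the unit ball satisfies $F(w)=w$. For this $w$, the point $x=\exp_pw$ satisfies $\|Z(x)\|=\|w\|$, and
\begin{equation}\label{eq:impl}
1=\|b\|^2\ge(1+2m)\|w\|^2+\|b-w\|^2.
\end{equation}

Since $R$ is parallel and $P_ww=Z(x)$, applying \eqref{eq:ricci} at $p$ and at $x$ gives $\|R(\cdot,\cdot)u\|\le2\eta$ for $u=b$ and for $u=w$. The same bound then holds for every $u$ on the segment between them. Along $t\mapsto\exp_p(tu)$, the Jacobi operator is constant in a parallel frame and has norm at most $c^2$, where $c=8^{-1/2}$. So the differential of $\exp_p$ at $u$ has norm at most $(\sinh c)/c<\sqrt2$. A shortest vector $y\in T_qM$ with $\exp_qy=x$ therefore satisfies
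\begin{equation}\label{eq:spread}
\|y\|^2\le2\|b-w\|^2\le2.
\end{equation}

Step 3 sets $p_{k+1}=\exp_q\hat y$, where $\hat y$ minimizes
\[
\psi(v)=\|Z(q)+\nabla Z(q)v\|^2+2\eta\|v\|^2.
\]
For $0\le s\le1$ and $\|v\|^2\le8$, we have
\begin{equation}\label{eq:el}
\left(s+\tfrac\eta2\|v\|^2\right)^2\le s^2+2\eta\|v\|^2.
\end{equation}
For such $v$, the geodesic $\exp_q(tv)$, $0\le t\le1$, stays in $B_4(p)\subset B_{1/m}[p]$. In particular, \eqref{eq:t2} gives $\|Z(q)+\nabla Z(q)y\|\le\|w\|+\frac\eta2\|y\|^2$. Using \eqref{eq:el}, \eqref{eq:spread} and \eqref{eq:impl}, we find
\[
\psi(\hat y)\le\psi(y)\le\|w\|^2+4\eta\|y\|^2\le1-2m\|w\|^2-\tfrac12\|b-w\|^2\le1-m.
\]
The last step uses $m<1/4$ and $1\le2\|w\|^2+2\|b-w\|^2$. It follows that $\|\hat y\|^2\le8$, and then \eqref{eq:t2} and \eqref{eq:el} give $\|Z(p_{k+1})\|^2\le\psi(\hat y)\le1-m$. Hence $p_{k+1}$ is admissible, and
\[
\sqrt{h(p_{k+1})}\le(1-m)^{1/4}\sqrt{h(p_k)}\le\sqrt{h(p_k)}-\tfrac1{16}.
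\]
This bounds $N$. The Newton phase was treated in the proof of Theorem~\ref{th:main}.
\end{proof}

\subsection{Locally Lipschitz Vector Fields on Hadamard Manifolds}
We turn to the fields satisfying {\bf H3}, which need not be differentiable when $\nu=0$. We approximate the proximal point iteration \cite{LLM} by Newton steps. Following the idea used for first-order methods in \cite{RMP}, we linearize the field and keep the distance term exact. Suppose that $h_\nu(p_0)\ge2$, and put
\[
m=\big(32\,h_\nu(p_0)\big)^{-1/(1+\nu)}\le\tfrac18,\qquad\tau=m/\mu,\qquad \ell=\lceil\log_7(8/m)\rceil.
\]

\hrule
\begin{algorithm}\label{alg:3}
{\bf Proximal Newton method}
\begin{description}
\item[Step 0.] Set $k=0$.
\item[Step 1.] If $X(p_k)=0$, stop. Otherwise put $a=\|X(p_k)\|$ and $x_0=p_k$.
\item[Step 2.] For $j=0,\ldots,\ell-1$, obtain $X(x_j)$ and $V_j\in\partial X(x_j)$, and let $x_{j+1}\in B_{2\tau a}[p_k]$ be a zero of
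\[
F_j(x)=\tau P_{x_jx}\left[X(x_j)+V_j\exp_{x_j}^{-1}x\right]-\exp_x^{-1}p_k.
\]
\item[Step 3.] Set $p_{k+1}=x_\ell$, increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}
\hrule\medskip

\begin{theorem}\label{th:had}
Assume {\bf H1} and {\bf H3}, and let $h=h_\nu(p_0)\ge2$. Then Algorithm~\ref{alg:3} is well defined, and $\|X(p_{k+1})\|\le(1-m/2)\|X(p_k)\|$. In particular, it halves the initial residual with $O(h^{1/(1+\nu)}\log h)$ evaluations, where the implied constant is absolute.
\end{theorem}
\begin{proof}
Let $p=p_k$ be admissible. Put $B=B_{2\tau a}[p]\subset B_{a/\mu}[p]$ and $F(x)=\tau X(x)-\exp_x^{-1}p$. Since $M$ is a Hadamard manifold, $B$ is convex and $F$ is $(1+m)$-strongly monotone. As $\|F(p)\|=\tau a$, the outward radial component of $F(x)$ is at least
\begin{equation}\label{eq:rad}
(1+m)\,d(x,p)-\tau a.
\end{equation}
The choice of $m$ gives $\tau L(\tau a)^\nu\le1/32$. If $x_j,x\in B$, then $d(x,x_j)\le4\tau a$, and {\bf H3} implies
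\[
\|F(x)-F_j(x)\|\le\tau L\,d(x,x_j)^{1+\nu}\le\tfrac18d(x,x_j)\le\tfrac12\tau a.
\]
By \eqref{eq:rad}, the field $F_j$ points outward on the boundary of $B$, so $x_{j+1}$ exists. Strong monotonicity of $F$ now gives
\[
\|F(x_{j+1})\|\le\tfrac18d(x_{j+1},x_j)\le\tfrac18\big(\|F(x_{j+1})\|+\|F(x_j)\|\big).
\]
Hence $\|F(x_\ell)\|\le7^{-\ell}\tau a\le m\tau a/8$. Using \eqref{eq:rad} once more, we obtain
\[
\tau\|X(x_\ell)\|\le d(x_\ell,p)+\|F(x_\ell)\|\le\frac{\tau a}{1+m}+2\|F(x_\ell)\|\le\left(1-\frac m2\right)\tau a.
\]
Thus $p_{k+1}$ is admissible, and $\lceil2/m\rceil$ iterations of $\ell$ evaluations each halve the residual.
\end{proof}

\section{Some Examples and a Lower Bound}\label{sec:ex}
In this section, we construct fields on the hyperbolic plane $\mathbb H^2$ which show that none of the preceding exponents can be lowered. As in \cite{CB,HM}, we hide the singularity among exponentially many well separated candidates. Here the candidates are arranged in a binary tree, and the corresponding fields agree exactly outside nested regions. Derivatives of higher order are therefore of no help.

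A \emph{local method} for a gradient field $X=\operatorname{grad}f$ is a possibly randomized procedure that chooses query points adaptively, receives the germ of $f$ at each of them, and finally outputs a point.

\begin{theorem}\label{th:low}
There are absolute constants $c>0$ and $\bar h$ with the following property. For every $\nu\in[0,1]$ and $h\ge\bar h$, there is a finite family of smooth gradient fields on $\mathbb H^2$ that satisfy {\bf H1}, {\bf H2} and {\bf H3} with the same $p_0,\mu,L,\delta$, and have $h_\nu(p_0)=h$. Suppose that a local method uses at most $t$ queries and, for each field $X$ of the family, outputs with probability at least $1/2$ a point where $\|X\|\le\|X(p_0)\|/2$. Then
\[
t\ge c\,\frac{h^{1/(1+\nu)}}{\log h}.
\]
\end{theorem}
\begin{proof}
We use the half-plane $\{w=(x,y):y>0\}$ with the metric $(dx^2+dy^2)/y^2$, and write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes absolute constants. Let $N$ be a large multiple of $4$, and put
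\[
\theta=N^{-2},\qquad p_0=(0,1),\qquad z=(0,\theta^N/2),\qquad r=d(p_0,z)=2N\log N+\log2.
\]
The function $g=\frac12d(\cdot,z)^2$ has Hessian eigenvalues $1$ and $d\coth d$, where $d=d(\cdot,z)$. It satisfies
\begin{equation}\label{eq:g}
\|\operatorname{grad}g\|=d,\qquad\nabla^2g\ge I,\qquad\|\nabla^ig\|\le C(1+d)\quad(i=1,2,3).
\end{equation}

We first define the family. For $\sigma\in\{-1,1\}^N$ and $0\le k\le N$, let
\[
c_k=\Big(\sum_{i=1}^k2\sigma_i\theta^i,\,0\Big),\qquad D_k=\{w\in\mathbb R^2:|w-c_k|<\theta^k\}.
\]
Each $D_k$ with $k\ge1$ lies in the disc concentric with $D_{k-1}$ and of half its radius. Given $\sigma_1,\ldots,\sigma_{k-1}$, the two possible discs $D_k$ are disjoint. Fix a smooth function $\chi$ that equals $1$ for $|w|\le1/2$ and has compact support in $\{|w|<1\}$. Put
\[
u(w)=\sum_{k=1}^N2\sigma_k\theta^k\,\chi\!\left(\frac{w-c_{k-1}}{\theta^{k-1}}\right),\qquad\Phi(w)=w-(u(w),0),
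\]
and let $f=g\circ\Phi$ and $X=\operatorname{grad}f$. The germ of $f$ at a point outside $D_k$ depends only on $\sigma_1,\ldots,\sigma_k$. Also, $\Phi(c_N)=0$, and $\Phi$ is the identity near $p_0$. In particular, $\|X(p_0)\|=r$.

Next we verify the hypotheses. At each point, at most one term of $u$ has a nonzero derivative of positive order. Since $y<\theta^{k-1}$ on $D_{k-1}$, it follows that
\begin{equation}\label{eq:u}
y^{|\alpha|-1}|\partial^\alpha u(w)|\le C\theta,\qquad1\le|\alpha|\le3.
\end{equation}
In particular, $\Phi$ is $(1+C\theta)$-bi-Lipschitz for both the Euclidean and the hyperbolic metric. Fix $w_0=(x_0,y_0)$, and consider the hyperbolic isometries
\[
\iota(x,y)=(x_0+y_0x,\,y_0y),\qquad\iota'(w)=\iota(w)-(u(w_0),0).
\]
Then $\Phi\circ\iota=\iota'\circ\Psi$, where $\Psi(w)=w-\big((u(\iota w)-u(w_0))/y_0,\,0\big)$. The map $\Psi$ fixes $(0,1)$. By \eqref{eq:u}, its derivatives of order at most three at that point differ from those of the identity by at most $C\theta$. At the fixed point $(0,1)$, partial and covariant derivatives determine each other through fixed linear maps. The chain rule and \eqref{eq:g} therefore give
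\[
\left\|\nabla^i(f\circ\iota)(0,1)-\nabla^i(g\circ\iota')(0,1)\right\|\le C\theta\big(1+d(\Phi(w_0),z)\big),\qquad i=2,3.
\]
For $w_0\in B_{7r}(p_0)$ we have $d(\Phi(w_0),z)\le15r$, and $\theta r\to0$ as $N\to\infty$. Hence, for large $N$,
\[
\nabla^2f\ge\tfrac12I,\qquad\|\nabla X\|\le Cr,\qquad\|\nabla^2X\|\le Cr\qquad\text{on }B_{7r}(p_0).
\]
The linearization error between two points of this ball at distance $s$ is at most $Cr\min\{s,s^2\}\le Crs^{1+\nu}$. Thus {\bf H1}, {\bf H2} and {\bf H3} hold with $\mu=1/2$, $\delta=7r$ and any $L\ge C_0r$, where $C_0$ is absolute.

Given a large $h$, take the largest multiple $N$ of $4$ with $4C_0r^{1+\nu}\le h$, and choose $L\ge C_0r$ so that $h_\nu(p_0)=h$. Then
\begin{equation}\label{eq:N}
N\ge\frac{h^{1/(1+\nu)}}{C\log h}.
\end{equation}

We now locate the points of small residual. Let $k=N/4$ and $w\notin D_k$. Since $|c_N-c_k|\le\theta^k/2$, we have $|\Phi(w)|\ge\frac12|w-c_N|\ge\theta^k/4$. The function $\log|\cdot|$ is $1$-Lipschitz on $\mathbb H^2$, so
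\[
\|X(w)\|\ge(1-C\theta)\,d(\Phi(w),z)\ge(1-C\theta)\log\frac{\theta^k/4}{\theta^N/2}>\frac r2
\]
for large $N$. A successful output must therefore lie in $D_{N/4}$.

Finally, choose $\sigma$ uniformly at random. When the method queries $w$, reveal $\sigma_1,\ldots,\sigma_k$, where $k$ is the least index with $w\notin D_k$. If there is no such index, reveal all the signs. This information determines the germ of $f$ at $w$. Given the history, the unrevealed signs remain independent and uniform. If $j$ signs are known, the next query raises their number above $j+i$ only if it lies in $D_{j+i}$. This has conditional probability at most $2^{-i}$, because the $2^i$ possible discs are disjoint. Hence each query reveals at most two new signs in expectation.

Count the output as one more query. Success then requires at least $N/4$ revealed signs. By Markov's inequality, its probability is at most $8(t+1)/N$. Thus $t\ge N/16-1$, and \eqref{eq:N} completes the proof.
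\end{proof}

\begin{remark}
By Markov's inequality, the bound also holds, with $c/2$ in place of $c$, for the worst-case expected number of queries of a method that succeeds almost surely. Hence, for large $h=h(p_0)$, the optimal expected number of evaluations needed to halve the residual under {\bf H1} and {\bf H2}, in the worst case over manifolds and fields, lies between constant multiples of $\sqrt h/\log h$ and $\sqrt h$. Since $\mathbb H^2$ is both symmetric and Hadamard, Theorems~\ref{th:sym} and~\ref{th:had} are also optimal up to logarithmic factors in their classes of manifolds.
\end{remark}

\section{Conclusions}\label{sec:conc}
We have shown that, for strongly monotone $C^2$ fields with bounded second covariant derivative, the cost of a large Kantorovich number $h$ is $h^{1/2+o(1)}$ evaluations in the worst case over complete Riemannian manifolds. Curvature does obstruct the acceleration available for Euclidean gradient fields. However, no manifold is worse than the hyperbolic plane by more than a logarithmic factor, and the same is true of arbitrary monotone fields compared with gradient fields on that plane. For the strongly monotone fields of the class in \cite{OF} on Hadamard manifolds, the exponent for halving the residual is $1/(1+\nu)$.

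Three questions are not settled here: whether the logarithmic gaps can be closed, whether a deterministic method such as Algorithm~\ref{alg:2} attains order $\sqrt h$ on every complete manifold, and whether Theorem~\ref{th:had} extends beyond Hadamard manifolds.

\end{document}
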